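\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Loss}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Ber}{\operatorname{Ber}}

\title{ML-VFL: Vertical Federated Learning\\ with an Optimal Feature Privacy Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present Multilevel Vertical Federated Learning (ML-VFL), a differentially private training algorithm that uses only secure sums of quantized embeddings. For embeddings of dimension $P$, the convergence theorem for PBM-VFL of Tran, Castiglia, Patterson and Milanova requires a feature privacy budget of order $P\gamma^{-6}$ to reach gradient norm $\gamma$. Under the same assumptions, ML-VFL needs $O(P\gamma^{-4})$. If the smoothness constant also applies to individual samples, it needs $O(P\gamma^{-3})$. We prove that this last rate is optimal: every algorithm, even one run by a trusted curator with unlimited computation, needs $\Omega(P\gamma^{-3})$. The same lower bound holds for the number of bits communicated. With $M$ parties, our sample privacy bound exceeds our feature privacy bound by a factor $O(\log^2M)$.
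\end{abstract}

\section{Introduction}

In Vertical Federated Learning (VFL), several parties hold different features of the same samples. Each party maps its features to an embedding, and a server holding the labels combines the embeddings to make a prediction. Embeddings carry information about the features that produced them, so it is natural to require Differential Privacy (DP) for the whole training process.

Tran et al.~\cite{tran} proposed PBM-VFL, in which the server sees only noisy sums of embeddings, computed with the Poisson Binomial Mechanism (PBM) \cite{chen} and Secure Multi-Party Computation (MPC). They study \emph{feature privacy}, which protects all the data of one party, and \emph{sample privacy}, which protects one sample across all parties. Their analysis relates these budgets to convergence and communication. The convergence bound contains a term proportional to the noise variance that does not decrease with more iterations or larger minibatches. To make it small, every embedding sum must be released accurately, at a large cost in privacy.

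We show that this cost can be avoided, and we determine how much privacy loss is necessary. Our algorithm releases most sums coarsely and corrects the resulting bias with a few precise releases. It also reuses coarse information over many iterations. Table~\ref{tab} compares the guarantees.

Our contributions are the following.
\begin{enumerate}
\item We introduce ML-VFL. It has the same trust model as PBM-VFL and also uses one round trip per iteration.
\item We bound its end-to-end feature and sample privacy (Theorems~\ref{feat.thm} and~\ref{sample.thm}). The ratio of the two bounds is $O(\log^2M)$. The ratio is exponential in $M$ in \cite[Theorem 6.2]{tran}, and is of order $M^2$ under an exact analysis of PBM.
\item We prove a convergence bound with no separate term for the privacy noise (Theorem~\ref{conv.thm}).
\item We prove a matching lower bound for all algorithms (Theorem~\ref{lower.thm}).
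\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Assumptions & Feature privacy budget\\
\midrule
PBM-VFL \cite{tran} & \ref{a1}--\ref{a3} & $O(PL\Delta\sigma^2V/\gamma^6)$\\
ML-VFL, plain schedule & \ref{a1}--\ref{a3} & $O(\Lambda^2PL\Delta\sigma^2/\gamma^4)$\\
ML-VFL, nested schedule & \ref{a1}--\ref{a4} & $O(\Lambda^2P(L\Delta\sigma/\gamma^3+\sigma^2/\gamma^2))$\\
Any algorithm & \ref{a1}--\ref{a4} & $\Omega(P\sigma\min\{L\Delta,\sigma^2\}/\gamma^3)$\\
\bottomrule
\end{tabular}
\caption{Budget needed for $\E\|\nabla\Loss\|^2\le\gamma^2$, for small $\gamma$ and a fixed R\'enyi order. The parameters are defined in Sec.~\ref{model.sec}. The factor $\Lambda$ does not depend on $\gamma$, and equals $1$ on the instances of the lower bound. The first row uses Proposition~\ref{base.prop}, which corrects a factor $1/N$ in \cite{tran}.}
\label{tab}
\end{table}

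\textbf{Related work.}
The closest work is \cite{tran}. Xie et al.~\cite{xie} also protect the entire dataset of a party, under the name client-level DP. More recently, Cacace-Soret et al.~\cite{cacace} classify adjacency relations in VFL and calibrate Gaussian noise for linear releases of embeddings, and Jin et al.~\cite{jin} combine secure computation with DP. Auddy et al.~\cite{auddy} obtain minimax rates for vertical linear regression under record-level privacy. We know of no earlier matching bounds on feature privacy for nonconvex training.

Our algorithm combines several known ideas. Multilevel bias correction comes from multilevel Monte Carlo \cite{giles}. Hu et al.~\cite{hu21} used it to improve $\gamma^{-6}$ to $\tilde O(\gamma^{-4})$ for optimization with biased gradient oracles, so the exponent in our second row is the one their work suggests. It has also been combined with variance reduction \cite{hu24}. Our reuse of old gradients follows SPIDER \cite{fang} and nested variance reduction \cite{zhou}; a tree-based version was used in private optimization in \cite{arora}. Mechanisms whose error decays exponentially in the privacy budget are known, both centralized \cite{geng} and distributed \cite{pagh,harrison}. Ours decays more slowly, but is built from PBM over a finite alphabet and suffices here. Its decoder is that of robust phase estimation \cite{kimmel}.

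Our lower bound borrows the idea of a chain of stages from Carmon et al.~\cite{carmon}, and that of a smooth selector for the current stage from Arjevani et al.~\cite{arjevani}. The latter prove an $\Omega(\gamma^{-3})$ bound on the number of stochastic gradient queries. A query bound does not limit an algorithm that may read the whole dataset. We instead construct problems for which \emph{every} approximate stationary point reveals $\Omega(P\gamma^{-3})$ bits of one party's data through the server's parameters alone.

\textbf{Outline.}
Sec.~2 reviews the tools we use. Secs.~3 and~4 state the training problem and the privacy requirements. Sec.~5 describes ML-VFL, Sec.~6 analyzes it and gives the lower bound, and Sec.~7 concludes. The longer proofs are in the appendix.

\section{Background}

\subsection{Differential Privacy}

For $\alpha>1$, the R\'enyi divergence is
$D_\alpha(\mathcal P\|\mathcal Q)=\frac1{\alpha-1}\log\E_{\mathcal Q}(d\mathcal P/d\mathcal Q)^\alpha$.
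It is nondecreasing in $\alpha$. Its limits are the Kullback--Leibler divergence $D_1$ and the largest log-likelihood ratio $D_\infty$. A mechanism satisfies $(\alpha,\epsilon)$-R\'enyi DP (RDP) if its output distributions on adjacent inputs have $D_\alpha\le\epsilon$. Post-processing does not increase $\epsilon$, and budgets add under adaptive composition \cite{mironov}.

\subsection{Poisson Binomial Mechanism}

Let $b\in\mathbb N$ and $\beta\in(0,\frac14]$. In PBM, participant $m$ holds $x_m\in[-C,C]$ and draws $q_m\sim\Bin(b,\frac12+\frac\beta Cx_m)$. Only $\sum_mq_m$ is revealed. It yields an unbiased estimate of $\sum_mx_m$ with worst-case variance $C^2M/(4\beta^2b)$.

\begin{theorem}[{\cite[Corollary 3.2]{chen}}]\label{pbm.thm}
There is an absolute constant $C_0$ such that, with $M$ participants and any $\alpha>1$, the sum $\sum_mq_m$ satisfies $(\alpha,C_0\alpha b\beta^2/M)$-RDP with respect to changing one input.
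\end{theorem}

\subsection{Multi-Party Computation}

We use secure aggregation modulo an integer $Q$ \cite{bonawitz}. Each pair of parties shares a uniform mask in $\mathbb Z_Q$, which one adds to its value and the other subtracts. The masked values are uniform subject to their sum, so the server learns only $\sum_mq_m\bmod Q$. Each party sends $\lceil\log_2Q\rceil$ bits. As in \cite{tran}, we treat the masks as ideal shared randomness.

\section{Training Problem}\label{model.sec}

There are $M\ge2$ parties and $N$ samples. Party $m$ holds the features $\mathbf x_m^i$ of each sample $i$ and a network $h_m(\theta_m;\cdot)$ with values in $\R^P$. The server holds the labels $y^i$ and parameters $\theta_0$. Writing $\Theta=(\theta_0,\dots,\theta_M)$, the objective is
\[
\Loss(\Theta)=\frac1N\sum_{i=1}^Nf_i(\Theta),\qquad
f_i(\Theta)=\ell(\theta_0,\hat h_i(\Theta);y^i),\qquad
\hat h_i(\Theta)=\sum_{m=1}^Mh_m(\theta_m;\mathbf x_m^i).
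\]
Training starts at a public point $\Theta^0$ with $\Loss(\Theta^0)-\inf\Loss\le\Delta$. Indices are sampled uniformly with replacement. With this sampling, the assumptions of \cite{tran} are the following three.

\begin{assumption}[Smoothness]\label{a1}
The gradient $\nabla\Loss$ is $L$-Lipschitz. The partial gradients $\nabla_0\ell$ and $\nabla_{\hat h}\ell$ are Lipschitz in $(\theta_0,\hat h)$ with constants $L_0$ and $L_{\hat h}$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{a2}
For all $\Theta$, $\frac1N\sum_i\|\nabla f_i(\Theta)-\nabla\Loss(\Theta)\|^2\le\sigma^2$, where $\sigma>0$.
\end{assumption}

\begin{assumption}[Bounded embeddings and embedding gradients]\label{a3}
For all parameters and features, $\|h_m\|_\infty\le C$ and $\|\nabla_mh_m\|_{\mathcal F}\le H_m$, where $\|\cdot\|_{\mathcal F}$ is the Frobenius norm.
\end{assumption}

The faster of our two schedules uses one more condition.

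\begin{assumption}[Mean-square smoothness]\label{a4}
For all $\Theta,\Theta'$, $\frac1N\sum_i\|\nabla f_i(\Theta)-\nabla f_i(\Theta')\|^2\le L^2\|\Theta-\Theta'\|^2$.
\end{assumption}

This condition is automatic if the constant $L$ in Assumption~\ref{a1} is valid for every dataset: apply that assumption to $N$ copies of one sample. We write
\[
V=C^2P\Big(L_0^2+L_{\hat h}^2\sum_{m=1}^MH_m^2\Big),\qquad
j_0=\min\{j\in\mathbb Z_{\ge0}:V4^{-j}\le\sigma^2\},\qquad \Lambda=1+j_0 .
\]
In this notation, \cite[Theorem 6.4]{tran} bounds the average squared gradient of PBM-VFL, after $T$ iterations with minibatch size $B$ and step size $\eta<1/(2L)$, by
\begin{equation}\label{old.eq}
\frac{2\Delta}{\eta T}+\frac{2L\eta\sigma^2}{B}+(1+2L\eta)\frac{MV}{4\beta^2b}.
\end{equation}

\section{Privacy Goals}

We use the two adjacency relations of \cite{tran}. For \emph{feature privacy}, adjacent datasets may differ in all the features of one party. For \emph{sample privacy}, they may differ in all the features of one sample. Labels are the same in both datasets and are not protected.

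The participants are honest-but-curious and do not collude. Our guarantees cover the entire view of the server. They also cover the entire view of any one party, for adjacent datasets that agree on that party's own features. Of our assumptions, they use only $\|h_m\|_\infty\le C$. All hyperparameters are public.

\section{Algorithm}

ML-VFL releases sums with the \emph{wrapped} PBM (WPBM) of Algorithm~\ref{wpbm.alg}. At each scale $r$, the parties apply PBM to the fractional part of a rescaled input. The server learns the fractional part of the rescaled sum up to a small constant, and uses it to refine its estimate. All scales are sent in one message.

\begin{algorithm}[ht]
\caption{Scalar WPBM with precision $j\in\mathbb Z_{\ge0}$}\label{wpbm.alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_m\in[-C,C]$ at party $m$. Set $r_0=\lceil\log_2(2M)\rceil$ and $\hat s_{-r_0-1}=0$.
\FOR{$r=-r_0,\dots,j$}
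\STATE $Q_r\gets144M(j-r+1)$
\STATE Party $m$ takes $\phi_{m,r}\in[-\frac12,\frac12)$ with $\phi_{m,r}\equiv2^rx_m/(2C)\pmod1$
\STATE Party $m$ draws $q_{m,r}\sim\Bin(2Q_r,(1+\phi_{m,r})/2)$
\STATE Server obtains $Y_r\gets(\sum_mq_{m,r}\bmod Q_r)/Q_r$ by MPC
\STATE $\hat s_r\gets$ a point of $2^{-r}(Y_r+\mathbb Z)$ nearest to $\hat s_{r-1}$
\ENDFOR
\STATE \textbf{Output:} $2C\hat s_j$
\end{algorithmic}
\end{algorithm}

A \emph{level-$l$ query} for sample $i$ at parameters $\Theta$ proceeds as follows. The parties apply WPBM with precision $j_0+l$ to each coordinate of their embeddings, which gives the server an estimate $\tilde h$ of $\hat h_i(\Theta)$. The server returns $\nabla_{\hat h}\ell(\theta_0,\tilde h;y^i)$. The result of the query is
\[
g_l(i,\Theta)=\Big(\nabla_0\ell(\theta_0,\tilde h;y^i),\ \big(\nabla_mh_m(\theta_m;\mathbf x_m^i)\,\nabla_{\hat h}\ell(\theta_0,\tilde h;y^i)\big)_{m=1}^M\Big).
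\]
Each participant computes and keeps its own block. Every query uses fresh randomness, and we set $g_{-1}=0$.

Algorithm~\ref{ml.alg} combines levels $0,\dots,J$. Put $B=4^{J+1}$ and $B_l=\lceil B2^{-3l/2}\rceil$. Level $l$ is recomputed every $\tau_l$ iterations. We consider two schedules, each with a \emph{workload} $W$:
\[
\text{plain: }\ \tau_l=1,\quad W=TB;\qquad\qquad
\text{nested: }\ \tau_l=2^{J-l},\quad W=B+T\sqrt B .
\]
For an iteration $t$, let $t_l=\tau_l\lfloor t/\tau_l\rfloor$ be the last time level $l$ was recomputed.

\begin{algorithm}[ht]
\caption{ML-VFL}\label{ml.alg}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\FOR{$l=0,\dots,J$ such that $\tau_l$ divides $t$}
\STATE Draw a fresh public minibatch $\mathcal B$ of $B_l$ indices
\STATE $G_l\gets\frac1{B_l}\sum_{i\in\mathcal B}\big[g_l(i,\Theta^t)-g_{l-1}(i,\Theta^{t_{l-1}})\big]$
\ENDFOR
\STATE $G^t\gets\sum_{l=0}^JG_l$ and $\Theta^{t+1}\gets\Theta^t-\eta G^t$, each participant updating its own block
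\ENDFOR
\STATE \textbf{Output:} $\hat\Theta=\Theta^t$ for a public uniform $t\in\{0,\dots,T-1\}$; each block stays with its owner
\end{algorithmic}
\end{algorithm}

\paragraph{Information Sharing.}
The server receives modular sums. The parties receive gradients computed from these sums and the labels. All queries of an iteration can run in parallel.

\paragraph{Communication Cost.}
Level $l$ is computed $\lceil T/\tau_l\rceil$ times, each time with at most $2B_l\le4B2^{-3l/2}$ queries. In the nested schedule, $\lceil T/\tau_l\rceil\le1+2^{l+1}T/\sqrt B$. Since $\sum_l2^{-l/2}(1+l)^2$ converges, both schedules satisfy
\begin{equation}\label{count.eq}
\sum_{l=0}^J\lceil T/\tau_l\rceil\,2B_l\,(x+l)^2=O(Wx^2)\qquad\text{for all }x\ge1 .
\end{equation}
In one scalar release a party sends $\sum_r\lceil\log_2Q_r\rceil=O((j+\log M)^2)$ bits. Following \cite{tran}, we charge $F$ bits for each real number sent by the server. By \eqref{count.eq}, each party sends and receives a total of
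\begin{equation}\label{comm.eq}
O\big(PW((\Lambda+\log M)^2+F)\big)\quad\text{bits}.
\end{equation}

\section{Analysis}

We bound the privacy loss and convergence error of ML-VFL, state the lower bound, and then compare them.

\subsection{Privacy}

\subsubsection{Feature Privacy}

\begin{theorem}\label{feat.thm}
For every $\alpha>1$, Algorithm~\ref{ml.alg} satisfies $(\alpha,O(\alpha\Lambda^2PW))$-RDP for feature privacy.
\end{theorem}

\begin{proof}
Let the \emph{history} consist of all sampled indices and all modular sums, together with the observer's own binomial draws if it is a party. The observer's view is a post-processing of the history. Given the history, the parameters of each party are a deterministic function of its features, because the updates use the binomial draws only through their sums. So for feature adjacent datasets and a common history, the inputs to the next sum differ at one party only. A party can subtract its own draw, which leaves a sum over $M'\ge M-1\ge M/2$ participants.

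Consider a scalar release with precision $j$. At scale $r\ge0$ the parties run PBM with $b=2Q_r$ and $\beta=1/4$ on the inputs $2C\phi_{m,r}$. At scale $r<0$ we have $\phi_{m,r}=2^rx_m/(2C)$, so they run PBM with $\beta=2^r/4$ on the inputs $x_m$. Reduction modulo $Q_r$ is post-processing. By Theorem~\ref{pbm.thm}, the release costs at most
\[
36C_0\alpha\sum_{r=-r_0}^j(j-r+1)4^{\min\{r,0\}}=O(\alpha(j+1)^2).
\]
A query of level at most $l$ therefore costs $O(\alpha P(\Lambda+l)^2)$. Adaptive composition and \eqref{count.eq} complete the proof.
\end{proof}

The budget stated for PBM-VFL in \cite[Theorem 6.1]{tran} is $C_0\alpha TBPb\beta^2/(MN)$. Its proof uses parallel composition across samples. This does not apply to feature adjacent datasets, which can differ in every sample, and the factor $1/N$ must be removed.

\begin{proposition}\label{base.prop}
The worst-case feature privacy budget of PBM-VFL against the server lies between $2TBPb\beta^2/M$ and $C_0\alpha TBPb\beta^2/M$.
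\end{proposition}

\begin{proof}
The upper bound is the composition of $TBP$ scalar releases. For the lower bound, let every coordinate of party 1's embedding equal its single feature, and let all other embeddings be zero. Compare the datasets in which this feature is always $C$ and always $0$. The released sums are independent. In the second dataset each is $\Bin(bM,\frac12)$, whose centered log moment generating function at $s$ is at most $s^2bM/8$. In the first, the mean is larger by $b\beta$. The variational formula for $D_1$ shows that each release contributes at least $\sup_s(sb\beta-s^2bM/8)=2b\beta^2/M$.
\end{proof}

The expression in \cite{tran} bounds the expected cost of the releases for one given sample. Under that accounting our budgets are also divided by $N$, so the comparison between the algorithms is unchanged.

\subsubsection{Sample Privacy}

Changing one sample can change every party's parameters, and hence all later embeddings. We therefore use a bound that allows all inputs of a release to change.

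\begin{theorem}\label{sample.thm}
For any two input vectors in $[-C,C]^M$, the distributions of $(Y_r)_r$ in Algorithm~\ref{wpbm.alg} satisfy $D_\infty=O((j+\log M)^2)$. For every $\alpha\in(1,\infty]$, Algorithm~\ref{ml.alg} satisfies $(\alpha,O((\Lambda+\log M)^2PW))$-RDP for both sample and feature privacy.
\end{theorem}

The proof, in Appendix~\ref{sample.app}, bounds the probability of every residue modulo $Q_r$ from above and below, uniformly over the inputs.

\begin{remark}[Comparison with PBM]\label{pbm.rem}
When all inputs may change, the exact budget of a scalar PBM release is
\[
bM\,D_\alpha\big(\Ber(\tfrac12+\beta)\,\|\,\Ber(\tfrac12-\beta)\big).
\]
Revealing all $bM$ Bernoulli trials gives the upper bound. Equality holds when all inputs change from $C$ to $-C$, since the sum is then a sufficient statistic. This replaces the bound exponential in $M$ of \cite[Theorem 6.2]{tran}. By Pinsker's inequality the budget is at least $8bM\beta^2$. Thus PBM needs budget $\Omega(M^24^j)$ for mean squared error $C^24^{-j}$. WPBM attains that error (Lemma~\ref{acc.lem}) with budget $O((j+\log M)^2)$.
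\end{remark}

\subsection{Convergence}

\begin{theorem}\label{conv.thm}
Suppose Assumptions~\ref{a1}--\ref{a3} hold, together with Assumption~\ref{a4} if the schedule is nested. If $0<\eta\le1/(3L)$, then Algorithm~\ref{ml.alg} satisfies
\[
\E\|\nabla\Loss(\hat\Theta)\|^2=\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Loss(\Theta^t)\|^2\le\frac{2\Delta}{\eta T}+\frac{128\sigma^2}{B}.
\]
\end{theorem}

The proof is in Appendix~\ref{conv.app}. The third term of \eqref{old.eq} has no counterpart here. The error tends to zero as $T$ and $B$ grow, while the average feature privacy cost of a released coordinate stays $O(\alpha\Lambda^2)$.

\subsection{Lower Bound}

The next theorem places no restriction on how an algorithm accesses the data. It requires privacy only of the server's final parameters.

\begin{theorem}\label{lower.thm}
There is an absolute constant $c\in(0,1)$ with the following property. Let $M\ge2$, $P\ge1$, $L,\Delta,\sigma>0$ and $0<\gamma\le c\min\{\sigma,L\Delta/\sigma\}$, and put
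\[
\epsilon^*=c\,P\sigma\min\{L\Delta,\sigma^2\}/\gamma^3 .
\]
There are a model, an initial point, and a finite family of datasets differing only in party 1's features, all satisfying Assumptions~\ref{a1}--\ref{a4} with $V\le\sigma^2$ and initial gap at most $\Delta$, such that the following holds. Suppose a randomized algorithm outputs $\hat\Theta$ with $\E\|\nabla\Loss(\hat\Theta)\|^2\le\gamma^2$ on every dataset in the family.
\begin{enumerate}
\item If $\hat\theta_0$ satisfies $(\alpha,\epsilon)$-RDP for feature privacy for some $\alpha>1$, then $\epsilon\ge\epsilon^*$.
\item If the algorithm is a protocol, private or not, in which the server outputs $\hat\theta_0$, then party 1 sends at least $\epsilon^*$ bits in some execution.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{lower.app}. When $L,\Delta,\sigma$ are constants, party 1 holds about $1/\gamma$ secret codewords, each with about $P/\gamma^2$ bits. The loss pulls one block of $\theta_0$ toward each codeword. Bounded variance permits only one such pull at a time, so smooth gates direct it at the first incorrect block. Checking a block requires much less variance than pulling it, so all blocks can be checked at once. These checks control the gates, and the gradient is small only when every block is correct. The construction has $N=O(\sigma^3/\gamma^3)$ samples. Duplicating them leaves $\Loss$ unchanged, so the bound does not decay with $N$.

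\subsection{Tradeoffs}

\begin{corollary}\label{main.cor}
Fix $\alpha>1$ and let $\gamma^2\le\min\{\sigma^2,L\Delta\}$. ML-VFL achieves $\E\|\nabla\Loss(\hat\Theta)\|^2\le\gamma^2$ with the budgets in Table~\ref{tab}. If $L\Delta\le\sigma^2$ and $\gamma\le cL\Delta/\sigma$, the optimal worst-case feature privacy budget over problems satisfying Assumptions~\ref{a1}--\ref{a4} with $V\le\sigma^2$ is, up to constant factors,
\[
PL\Delta\sigma/\gamma^3 .
\]
\end{corollary}

\begin{proof}
In Theorem~\ref{conv.thm}, take $\eta=1/(3L)$, $T=\lceil12L\Delta/\gamma^2\rceil$, and $B$ the least power of $4$ that is at least $256\sigma^2/\gamma^2$. The workload is $O(L\Delta\sigma^2/\gamma^4)$ for the plain schedule and $O(\sigma^2/\gamma^2+L\Delta\sigma/\gamma^3)$ for the nested one. Apply Theorem~\ref{feat.thm}. In the stated range, $\Lambda=1$ and $\sigma^2/\gamma^2\le L\Delta\sigma/\gamma^3$, so Theorem~\ref{lower.thm} matches.
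\end{proof}

By contrast, making \eqref{old.eq} at most $\gamma^2$ requires $TB\ge4L\Delta\sigma^2/\gamma^4$ and $b\beta^2/M\ge V/(4\gamma^2)$. By Proposition~\ref{base.prop}, the worst-case budget is then at least $2PL\Delta\sigma^2V/\gamma^6$.

Now hold $L,\Delta,\sigma,V$ and $\alpha$ fixed. For a large feature privacy budget $\epsilon$, the guaranteed squared gradient improves from order $(P/\epsilon)^{1/3}$ to $(P/\epsilon)^{1/2}$ with the plain schedule, and to $(P/\epsilon)^{2/3}$ with the nested schedule. The nested schedule has sample privacy budget $O(P\gamma^{-3}\log^2M)$, whereas composing the exact bound of Remark~\ref{pbm.rem} for PBM-VFL gives order $P\gamma^{-6}M^2$. By \eqref{comm.eq}, it uses $O(P\gamma^{-3}(\log^2M+F))$ bits per party, against order $P\gamma^{-4}(\log(M/\gamma)+F)$ for PBM-VFL. For fixed $M$ and $F$, one algorithm is thus optimal in both feature privacy and communication.

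\section{Conclusion}

We presented ML-VFL and showed that, under mean-square smoothness, $P\gamma^{-3}$ is the optimal order of the feature privacy budget for nonconvex VFL. The results concern rates: we have not optimized constants or run experiments. The budgets are large when $\gamma$ is small, and Theorem~\ref{lower.thm} shows that this is unavoidable for feature privacy in the worst case. We do not claim optimality for sample privacy. It remains open whether a protocol based on secure sums can attain $\gamma^{-3}$ without Assumption~\ref{a4}, and how the optimal budget depends on $\Delta$ when $L\Delta\gg\sigma^2$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{sample.thm}}\label{sample.app}

Fix a scale and write $Q=Q_r$. Let $M'\in\{M-1,M\}$ be the number of parties whose draws are unknown to the observer. Their total $S$ is a sum of $n=2QM'$ independent Bernoulli variables with parameters in $[\frac14,\frac34]$.

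As in the analysis of shuffled randomized response \cite{cheu}, generate each $\Ber(p)$ by choosing, with equal probability, a fair coin or $\Ber(2p-\frac12)$. The number $k$ of fair coins is $\Bin(n,\frac12)$. Conditional on these choices and on the outcomes of the other coins, $S$ is a shift of $\Bin(k,\frac12)$. The mass function $p_k$ of this distribution satisfies
\[
p_k(i)\le(k+1)^{-1/2},\qquad\text{and}\qquad p_k(i)\ge(2k)^{-1/2}e^{-4(i-k/2)^2/k}\quad\text{for }k\ge1,\ 0\le i\le k .
\]
The first is the usual bound on the central binomial coefficient. The second follows from $\binom ki\ge(2k)^{-1/2}e^{kH(i/k)}$ \cite[Lemma 4.7.1]{ash}, where $H$ is the binary entropy in nats, and from $\log2-H(x)\le4(x-\frac12)^2$.

\emph{Lower bound for a residue.} With probability at least $\frac12$ we have $k\ge n/2=QM'\ge Q$. Every residue class then contains some $i\in[0,k]$ with $|i-k/2|\le Q/2$. Hence, for every $a$,
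\[
\Pr(S\equiv a\bmod Q)\ge\tfrac12(2n)^{-1/2}e^{-Q/M'} .
\]

\emph{Upper bound for a residue.} Fix a mode of $p_k$. At most two members of a residue class are at distance less than $Q$ from it. For any other member $i$, unimodality bounds $p_k(i)$ by the average of $p_k$ over the $Q$ consecutive integers that start at $i$ and run toward the mode. These blocks are disjoint, so the class has mass at most $1/Q+2(k+1)^{-1/2}$. Since $\E\frac1{k+1}\le\frac2{n+1}$, Jensen's inequality gives
\[
\Pr(S\equiv a\bmod Q)\le1/Q+2\sqrt{2/n}.
\]

Both bounds hold for all inputs, and their ratio is $(4\sqrt{M'/Q}+8)e^{Q/M'}\le9e^{288(j-r+1)}$. Summing the logarithms over $-r_0\le r\le j$ gives $D_\infty=O((j+\log M)^2)$.

For Algorithm~\ref{ml.alg}, condition on the history as in the proof of Theorem~\ref{feat.thm}. An observing party's own draws have the same conditional distribution under both datasets. The bound above holds whatever the other inputs are. Adaptive composition and \eqref{count.eq} with $x=\Lambda+\log M$ finish the proof. \qed

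\subsection{Proof of Theorem~\ref{conv.thm}}\label{conv.app}

We first bound the error of one release.

\begin{lemma}\label{acc.lem}
Algorithm~\ref{wpbm.alg} satisfies $\E(2C\hat s_j-\sum_mx_m)^2\le C^24^{-j}$.
\end{lemma}

\begin{proof}
Let $s=\sum_mx_m/(2C)$ and $e_r=Q_r^{-1}\sum_m(q_{m,r}-\E q_{m,r})$. Since $\E q_{m,r}=Q_r(1+\phi_{m,r})$, we have $Y_r\equiv2^rs+e_r\pmod1$. Call scale $r$ \emph{bad} if $|e_r|\ge\frac16$. By Hoeffding's inequality, this has probability at most $2e^{-Q_r/(36M)}=2e^{-4(j-r+1)}$.

We claim that $\hat s_r=s+2^{-r}e_r$ at all scales before the first bad one. Define $e_{-r_0-1}=-2^{-r_0-1}s$. Then $|e_{-r_0-1}|\le\frac18$ and the identity holds at $r=-r_0-1$. For the induction step, the point $s+2^{-r}e_r$ lies in $2^{-r}(Y_r+\mathbb Z)$. Its distance from $\hat s_{r-1}$ is $2^{-r}|e_r-2e_{r-1}|<2^{-r-1}$, so it is the unique nearest point.

If no scale is bad, then $|\hat s_j-s|\le2^{-j}/6$. Suppose the first bad scale is $r$. Since $|\hat s_{r'}-\hat s_{r'-1}|\le2^{-r'-1}$ always holds, $|\hat s_j-s|\le2^{-r}/3+2^{-r}$. Therefore
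\[
\E(\hat s_j-s)^2\le\frac{4^{-j}}{36}+\frac{32}9\sum_{r\le j}4^{-r}e^{-4(j-r+1)}
=4^{-j}\Big(\frac1{36}+\frac{32}{9(e^4-4)}\Big)<\frac{4^{-j}}4 .\qedhere
\]
\end{proof}

We now prove the theorem. As in \cite{tran}, Assumptions~\ref{a1} and~\ref{a3} give
$\|g_l(i,\Theta)-\nabla f_i(\Theta)\|^2\le(L_0^2+L_{\hat h}^2\sum_mH_m^2)\|\tilde h-\hat h_i(\Theta)\|^2$.
By Lemma~\ref{acc.lem}, for every fixed $i$ and $\Theta$,
\begin{equation}\label{query.eq}
\E\|g_l(i,\Theta)-\nabla f_i(\Theta)\|^2\le V4^{-j_0-l}\le\sigma^24^{-l}.
\end{equation}
Let $\mu_l(\Theta)$ be the mean of $g_l(i,\Theta)$ over a uniform $i$ and the noise, with $\mu_{-1}=0$. By \eqref{query.eq} and Jensen's inequality, $\|\mu_J(\Theta)-\nabla\Loss(\Theta)\|^2\le\sigma^24^{-J}$.

Fix $t$. The value of $G_l$ used at iteration $t$ was computed at time $t_l$. Since $\tau_l$ divides $\tau_{l-1}$, it used the parameters $\Theta^{t_l}$ and $\Theta^{t_{l-1}}$. Put
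\[
\xi_l=G_l-\mu_l(\Theta^{t_l})+\mu_{l-1}(\Theta^{t_{l-1}}).
\]
As $t_J=t$, the sum telescopes to $G^t=\mu_J(\Theta^t)+\sum_l\xi_l$. We have $t_0\le\dots\le t_J$, so $\xi_0,\dots,\xi_J$ are generated in this order. Each has mean zero conditional on everything that precedes its minibatch. They are therefore orthogonal in $L^2$.

Conditionally, $\xi_l$ is a centered average of $B_l$ independent terms. Assumption~\ref{a2} and \eqref{query.eq} give $\E\|\xi_0\|^2\le4\sigma^2/B_0$. For $l\ge1$, split each term into the two query errors and $\nabla f_i(\Theta^{t_l})-\nabla f_i(\Theta^{t_{l-1}})$. This gives
\[
\E\|\xi_l\|^2\le\frac1{B_l}\Big(15\sigma^24^{-l}+3L^2\,\E\|\Theta^{t_l}-\Theta^{t_{l-1}}\|^2\Big).
\]
In the plain schedule $t_l=t_{l-1}$, so Assumption~\ref{a4} is needed only for the nested one. Since
\begin{equation}\label{weights.eq}
\sum_{l=0}^J\frac{4^{-l}}{B_l}\le\frac1B\sum_{l\ge0}2^{-l/2}\le\frac4B=4^{-J},
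\end{equation}
the inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ yields
\[
\E\|G^t-\nabla\Loss(\Theta^t)\|^2\le\frac{128\sigma^2}B+6L^2\sum_{l=1}^J\frac{\E\|\Theta^{t_l}-\Theta^{t_{l-1}}\|^2}{B_l}.
\]

In the nested schedule, $t_l-t_{l-1}\in\{0,\tau_l\}$, so
$\|\Theta^{t_l}-\Theta^{t_{l-1}}\|^2\le\eta^2\tau_l\sum_{t_{l-1}\le s<t_l}\|G^s\|^2$.
A given $s$ occurs in this sum for at most $\tau_l$ values of $t$. By \eqref{weights.eq}, $\sum_l\tau_l^2/B_l\le1$. Hence, for either schedule,
\begin{equation}\label{err.eq}
\sum_{t<T}\E\|G^t-\nabla\Loss(\Theta^t)\|^2\le\frac{128\sigma^2T}B+6L^2\eta^2\sum_{t<T}\E\|G^t\|^2 .
\end{equation}
Finally, smoothness of $\Loss$ gives
\[
\frac2\eta\big(\Loss(\Theta^{t+1})-\Loss(\Theta^t)\big)\le-\|\nabla\Loss(\Theta^t)\|^2+\|G^t-\nabla\Loss(\Theta^t)\|^2-(1-L\eta)\|G^t\|^2 .
\]
Sum over $t$, take expectations, and apply \eqref{err.eq}. The terms in $\|G^t\|^2$ can be dropped because $6L^2\eta^2\le\frac23\le1-L\eta$. Dividing by $T$ proves the theorem. \qed

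\subsection{Proof of Theorem~\ref{lower.thm}}\label{lower.app}

Fix integers $1\le n\le w$. We first build an instance whose regularity constants are absolute, and rescale it at the end. In this section $t\in[n]$ indexes the stages of the construction.

Call a map \emph{tame} if it is continuously differentiable and its norm, the operator norm of its derivative, and the Lipschitz constant of its derivative are bounded independently of $n$, $w$ and $P$. Norms are Euclidean unless stated otherwise. Compositions and bounded bilinear products of tame maps are tame.

\paragraph{Gates.}
Fix a smooth $\pi$-periodic function $\omega:\R\to[0,1]$ that equals $1$ where $|\sin a|\le\frac12$ and $0$ where $|\cos a|\le\frac12$. After replacing it by its square, we may assume $\omega'(a)^2=O(\omega(a))$. For $a\in\R^n$ define
\[
\Gamma_t(a)=\omega(a_t)\prod_{q<t}(1-\omega(a_q)),\qquad t\in[n].
\]

\begin{lemma}\label{gate.lem}
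The map $\Gamma$ is tame from $(\R^n,\|\cdot\|_2)$ to $(\R^n,\|\cdot\|_1)$. Moreover, $\|\Gamma\|_1\le1$, $\|\partial_t\Gamma\|_1\le2\|\omega'\|_\infty$, and $\sum_t\|\partial_t\Gamma\|_1^2=O(1)$.
\end{lemma}

\begin{proof}
Write $\omega_t=\omega(a_t)$ and $S_t=\sum_{q\le t}\omega_q$. In independent trials with success probabilities $\omega_q$, the first success occurs at $t$ with probability $\Gamma_t$. Thus $\|\Gamma\|_1\le1$. Likewise, the derivative of $\Gamma$ with respect to $\omega_t$ is $\prod_{q<t}(1-\omega_q)$ times a vector of $\ell_1$ norm at most $2$ that depends only on $(\omega_q)_{q>t}$. This gives $\|\partial_t\Gamma\|_1\le2\|\omega'\|_\infty$ and $\|\partial_t^2\Gamma\|_1\le2\|\omega''\|_\infty$.

Set $m_t=2e^{1-S_t/2}|\omega'(a_t)|$. We have $\prod_{q<t}(1-\omega_q)\le e^{1-S_t}$, and for $r<t$,
\[
\prod_{q<t,\,q\ne r}(1-\omega_q)\le e^{2-S_t}\le e^{1-S_r/2}e^{1-S_t/2}.
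\]
Hence $\|\partial_t\Gamma\|_1\le m_t$ and $\|\partial_r\partial_t\Gamma\|_1\le m_rm_t$ for $r\ne t$. Also $\sum_tm_t^2=O(1)$, because $\sum_t\omega_te^{-S_t}\le\int_0^\infty e^{-x}dx=1$. The Cauchy--Schwarz inequality now bounds the first and second derivatives of $\Gamma$.
\end{proof}

\paragraph{Codewords.}
Define the absolute constants $\kappa=1/(10+100\|\omega'\|_\infty)$ and $\delta=\kappa/100$. Let $d=w^2P$, and split each $u\in\R^d$ into blocks $u^{(j)}\in\R^P$, $j\in[w^2]$. There is a set $\mathcal Z\subset\{\pm d^{-1/2}\}^d$ with
\begin{equation}\label{code.eq}
|\langle z,z'\rangle|\le\delta\quad\text{for distinct }z,z'\in\mathcal Z,\qquad|\mathcal Z|\ge\tfrac12e^{\delta^2d/2}.
\end{equation}
To see this, choose codewords greedily: by Hoeffding's inequality, each excludes at most a fraction $2e^{-\delta^2d/2}$ of the sign vectors. Codewords are unit vectors at mutual distance greater than $1$, and each $wz^{(j)}$ is a unit vector.

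Let $\rho(u)=\cos^2(\pi\|u\|)$ for $\|u\|\le\frac12$, and $\rho(u)=0$ otherwise. This function is tame, $-\nabla\rho(u)$ is a nonnegative multiple of $u$, and
\begin{equation}\label{bump.eq}
\|\nabla\rho\|^2=4\pi^2\rho(1-\rho)\le\pi^2 .
\end{equation}
Define $\psi(u)=\sum_{z\in\mathcal Z}\rho(u-z)z$. The summands have disjoint supports, so each map $w\psi^{(j)}$ is tame.

We also need a clipping map. Fix a smooth $\zeta$ with $0\le\zeta'\le1$ that is the identity on $[0,4]$ and is constant on $[5,\infty)$. In any dimension, $\chi(u)=\zeta(\|u\|)u/\|u\|$, with $\chi(0)=0$, is tame and $1$-Lipschitz. It has norm at most $5$ and is the identity on the ball of radius $4$.

\paragraph{The potential.}
The secret is $Z=(z_1,\dots,z_n)\in\mathcal Z^n$. The server's parameters are $\theta_0=(u_1,\dots,u_n,s)$, with $u_t\in\R^d$ and $s\in\R^n$. Party 1's parameters are $\theta_1=a\in\R^n$. Put $\lambda(x)=2+\sin x-\cos x$ and
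\[
v_t=\langle\psi(u_t),z_t\rangle,\qquad U=\sum_t\Gamma_t(s)\chi(u_t),\qquad A=\sum_t\Gamma_t(a)z_t .
\]
Then $|v_t|\le1$, $\|U\|\le5$ and $\|A\|\le1$. The map $U$ is tame, since it pairs $\Gamma(s)$ in the $\ell_1$ norm with $(\chi(u_t))_t$ in the maximum norm over $t$. Define
\[
\Phi_0(\theta_0)=\sum_t\Big(\frac\kappa2\|u_t\|^2-\cos s_t\Big),\qquad
\Phi=\Phi_0-\sum_t\Big(\cos a_t+\lambda(a_t)v_t+\lambda(s_t)v_t\Big)-\kappa\langle U,A\rangle .
\]

\begin{lemma}\label{decode.lem}
At any point where $\|\nabla\Phi\|<\kappa/4$, we have $\|u_t-z_t\|<\frac12$ for every $t$.
\end{lemma}

\begin{proof}
Write $\lambda_t=\lambda(a_t)+\lambda(s_t)\in[1,7]$. Then
\begin{align}
\nabla_{u_t}\Phi&=\kappa u_t-\kappa\Gamma_t(s)D\chi(u_t)^\top A-\lambda_t\nabla v_t,\label{gu.eq}\\
\partial_{a_t}\Phi&=(1-v_t)\sin a_t-v_t\cos a_t-\kappa\,\partial_{a_t}\langle U,A\rangle,\label{ga.eq}
\end{align}
and \eqref{ga.eq} also holds with $s_t$ in place of $a_t$. Call stage $t$ \emph{low} if $|v_t|\le0.1$ and \emph{high} if $v_t\ge0.9$.

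\emph{Step 1: every stage is low or high.}
If $\|u_t-z_t\|\ge\frac12$, then \eqref{code.eq} and \eqref{bump.eq} give
\begin{equation}\label{far.eq}
|v_t|\le\delta,\qquad\|\nabla v_t\|\le\pi\delta,
\end{equation}
so the stage is low. Otherwise $v_t=\rho(u_t-z_t)$ and $\|u_t\|<\frac32$. By \eqref{gu.eq}, $\|\nabla v_t\|\le\frac\kappa4+\frac{3\kappa}2+\kappa<0.3$. Then \eqref{bump.eq} gives $v_t(1-v_t)<0.09$, so the stage is low or high.

\emph{Step 2: the gates record which stages are low.}
By Lemma~\ref{gate.lem}, the derivative of $\langle U,A\rangle$ in $a_t$ or $s_t$ is at most $10\|\omega'\|_\infty$ in absolute value. By \eqref{ga.eq} and the choice of $\kappa$,
\[
|(1-v_t)\sin a_t-v_t\cos a_t|\le0.1 .
\]
At a low stage this gives $|\sin a_t|\le\frac29$, so $\omega(a_t)=1$. At a high stage it gives $|\cos a_t|\le\frac29$, so $\omega(a_t)=0$. The same conclusions hold for $s_t$.

\emph{Step 3: no stage is low.}
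Suppose $t$ is the first low stage. By Step 2, both $\Gamma(a)$ and $\Gamma(s)$ equal the $t$-th standard basis vector. Thus $A=z_t$ and
\[
\nabla_{u_t}\Phi=\kappa\big(u_t-D\chi(u_t)^\top z_t\big)-\lambda_t\nabla v_t .
\]
If $\|u_t-z_t\|<\frac12$, then $D\chi(u_t)=I$ and $-\nabla v_t$ is a nonnegative multiple of $u_t-z_t$. Since $\rho(u_t-z_t)\le0.1$, we have $\|u_t-z_t\|\ge\frac14$. Hence $\|\nabla_{u_t}\Phi\|\ge\kappa/4$.

If $\|u_t-z_t\|\ge\frac12$, then $\|u_t-D\chi(u_t)^\top z_t\|\ge\frac12$. Indeed, $D\chi(u_t)=I$ when $\|u_t\|\le4$, and otherwise this norm is at least $3$. By \eqref{far.eq}, $\|\nabla_{u_t}\Phi\|\ge\kappa/2-7\pi\delta\ge\kappa/4$.

Both cases contradict the hypothesis. So all stages are high, and \eqref{far.eq} gives the claim.
\end{proof}

\paragraph{Realization as a VFL problem.}
There are $N=4nw^2$ samples, indexed by $(k,t,j)\in[4]\times[n]\times[w^2]$. The label $y$ encodes the index. Party 1's features consist of the index and the blocks $z_1^{(j)},\dots,z_n^{(j)}$. All other parties have zero embeddings. The loss is
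\[
\ell(\theta_0,h;y)=\frac{\Phi_0(\theta_0)}{4w}-\langle c_y(\theta_0),\chi(h)\rangle .
\]
The table defines $h_1$ and $c_y$, with $\mathbf e=P^{-1/2}(1,\dots,1)$. Only party 1's features depend on $Z$.
\[
\begin{array}{c|c|c|c}
k&h_1&c_y&\text{average of }\langle c_y,h_1\rangle\text{ over }(t,j)\\ \hline
1&\cos(a_t)\,\mathbf e&\frac nw\,\mathbf e&\frac1w\sum_t\cos a_t\\[3pt]
2&\lambda(a_t)\,wz_t^{(j)}&\frac nw\,w\psi^{(j)}(u_t)&\frac1w\sum_t\lambda(a_t)v_t\\[3pt]
3&wz_t^{(j)}&\frac nw\,\lambda(s_t)\,w\psi^{(j)}(u_t)&\frac1w\sum_t\lambda(s_t)v_t\\[3pt]
4&wA^{(j)}&\kappa U^{(j)}&\frac\kappa w\langle U,A\rangle
\end{array}
\]
In every row $\|h_1\|_\infty\le4/\sqrt P$, so $\chi(h_1)=h_1$. The last column then shows that $\Loss=\Phi/(4w)$.

We check the assumptions. Every $c_y$ is tame because $n\le w$. Every $h_1$ is tame and has Jacobian of Frobenius norm $O(1)$. This is clear in the first three rows, and in the fourth it follows from Lemma~\ref{gate.lem} applied to $wA^{(j)}=\sum_q\Gamma_q(a)wz_q^{(j)}$. Consequently, $\ell$ and each $f_i$ equal $\Phi_0/(4w)$ minus a tame function. The common term has an $O(1)$-Lipschitz gradient and cancels in $\nabla f_i-\nabla\Loss$. Finally, $|\Phi-\frac\kappa2\sum_t\|u_t\|^2|\le10n$.

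So there is an absolute constant $K\ge1$ such that Assumptions~\ref{a1}--\ref{a4} hold with $K$ in place of each of $L$, $L_0$, $L_{\hat h}$, $\sigma$, $H_1$ and $C\sqrt P$, with $H_m=0$ for $m\ge2$. Starting from $\Theta^0=0$, the gap is at most $Kn/w$.

\paragraph{Rescaling.}
Given the parameters of the theorem, set
\[
R=\frac\sigma L,\qquad\nu=\frac{\sigma^2}{2K^3L},\qquad
w=\Big\lfloor\frac{\kappa\sigma}{64K^3\gamma}\Big\rfloor,\qquad
n=\Big\lfloor w\min\Big\{1,\frac{L\Delta}{\sigma^2}\Big\}\Big\rfloor .
\]
For small enough $c$, the hypothesis on $\gamma$ makes both $w$ and $n$ larger than any prescribed absolute constant. Replace $h_1$ by $Rh_1(\theta_1/R;\cdot)$ and $\ell$ by $\nu\ell(\theta_0/R,h/R;y)$. Each $f_i$ becomes $\nu f_i(\Theta/R)$.

The smoothness constants are now at most $K\nu/R^2=L/(2K^2)\le L$. The standard deviation of the gradients is at most $K\nu/R\le\sigma$. The gap is at most $\nu Kn/w\le\Delta$. We have $H_1\le K$ and $C\sqrt P\le KR$, so
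\[
V\le K^2R^2\cdot\frac{L^2}{4K^4}(1+K^2)\le\sigma^2 .
\]
By Lemma~\ref{decode.lem}, whenever
\[
\|\nabla\Loss(\Theta)\|<2\gamma\le\frac{\kappa\sigma}{32K^3w}=\frac\nu R\cdot\frac{\kappa}{16w},
\]
rounding each $u_t/R$ to the nearest codeword recovers $Z$ from $\theta_0$.

\paragraph{Information bound.}
Let $Z$ be uniform on $\mathcal Z^n$. By Markov's inequality, $\hat\theta_0$ decodes to $Z$ with probability at least $\frac34$. Fano's inequality and \eqref{code.eq} give
\[
I(Z;\hat\theta_0)\ge\tfrac34n\log|\mathcal Z|-\log2=\Omega(nw^2P)=\Omega\big(P\sigma\min\{L\Delta,\sigma^2\}/\gamma^3\big).
\]
Let $\mathcal P_Z$ be the distribution of $\hat\theta_0$ given $Z$. Any two datasets in the family are feature adjacent. By convexity of $D_1$,
\[
I(Z;\hat\theta_0)\le\max_{Z,Z'}D_1(\mathcal P_Z\|\mathcal P_{Z'})\le\max_{Z,Z'}D_\alpha(\mathcal P_Z\|\mathcal P_{Z'})\le\epsilon .
\]
For part 2, suppose party 1 always sends at most $S$ bits. Then $\hat\theta_0$ is a function of a string of at most $S$ bits and of randomness independent of $Z$, so $I(Z;\hat\theta_0)\le(S+1)\log2$. Taking $c$ small enough proves both parts. \qed

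\end{document}
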